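# Five Degrees Are the Limit: A Sharp Error Floor for the Acoustic-n-Point Problem with an Inexact Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the acoustic-n-point (AnP) problem when the 3D points come from an inexact map. With an exact map, the BESTAnP algorithm estimates all six degrees of freedom of a forward-looking sonar $\sqrt n$-consistently. We show that five is the limit when the map errors are known only to be independent and unbiased, with mean squares that may vary from point to point within an interval of width $\kappa>0$. For small $\kappa$, near any scene inside the field of view, we construct Gaussian map errors under which a whole interval of positions along the sonar's vertical axis gives exactly the same data distribution. We then give a closed-form estimator that recovers the other five degrees at rate $n^{-1/2}$. It requires known sonar noise variances, a nondegenerate scene, and a sufficiently large polynomial degree. As that degree grows, its asymptotic vertical error bound tends to $\kappa/(2H)$, where $H$ is the vertical extent of the scene's mean surface. Our lower bound matches this constant as $\kappa\to0$. Finally, for points uniform in the field of view, a degenerate case, we show that unknown unbiased map errors slow the optimal local rate for roll and pitch to $n^{-1/4}$.

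## I. Introduction

A 2D forward-looking sonar (FLS) reports the distance and azimuth of a point but loses its elevation. Recovering the sonar pose from $n$ such measurements of known 3D points is the acoustic-n-point (AnP) problem. The solvers in [2], [3] obtain five degrees of freedom in closed form and search iteratively for the sixth, the position along the sonar's vertical axis. We call this coordinate the *heave*. The BESTAnP algorithm of Sheng et al. [1] obtains all six in closed form, taking the translation from the distances and then the rotation from the azimuths. It is $\sqrt n$-consistent.

That guarantee treats the 3D points as exact. In the sonar odometry of [1], however, they are triangulated from earlier frames, so each point has an error whose size depends on how it was seen. BESTAnP removes the bias caused by sonar noise without being told the noise variances. It is natural to ask whether the bias caused by map errors can be removed in the same way.

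In this letter, we determine how far this is possible. The map errors are independent and unbiased, and their mean squares lie in an interval of width $\kappa$. We make three contributions.

- **No consistent estimator of the heave.** For every small $\kappa>0$, we construct Gaussian map errors under which different heaves give identical data distributions. This holds near any scene inside the field of view, even with a noise-free sonar (Theorem 1).
- **A local description of what the data identify.** For scenes spread in elevation, with error densities bounded below near zero and mean squares strictly inside the interval, a nearby pose explains the data if and only if it satisfies the averaged azimuth equations. The distances add no constraint (Theorem 2). For a uniform scene, the optimal local rate for roll and pitch is $n^{-1/4}$.
- **A matching closed-form estimator.** We reverse the two steps of BESTAnP. For nondegenerate scenes, known sonar noise, and a large enough polynomial degree, the azimuths give five degrees $\sqrt n$-consistently. The distances then give the heave to within nearly $\kappa/(2H)$, where $H$ measures the vertical extent of the scene (Theorem 3). This constant is optimal as $\kappa\to0$ (Corollary 2).

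## II. Related Works

### A. AnP for Sonar Pose Estimation

Wang et al. treated planar targets [2] and general targets [3]. Sheng et al. [1] added closed-form translation, bias elimination, and a consistency theory. Su et al. gave a globally optimal solver for an orthographic approximation [4] and tests for rejecting wrong matches [5]. The simulations in [4] indicate that the heave is weakly observable. That work also names imperfect 3D points as an error source, and accounts for them by enlarging the sonar noise. Our results show that the two kinds of error differ: sonar noise averages out, whereas map errors can leave a floor. We know of no earlier lower bound for AnP with an inexact map.

### B. Estimation with Errors in the Points

Camera pose estimators can account for uncertain 3D points when their covariances are supplied or modelled [6], [7]. In statistics, Reiersøl [8] characterized when a linear relation between noisy variables is identifiable, and Teicher [9] showed that normal mixtures over both mean and variance are not identifiable. Our construction needs a mixture identity in which all the means lie on a prescribed circular arc. We obtain it from a martingale that moves tangentially to level curves, a device from the stochastic representation of curvature flow [10], [11].

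Our estimator combines known tools. Solving for five degrees before the axial translation follows Tsai [12] and, for sonar, [3]. We also use instrumental variables [13], unbiased polynomials of Gaussian measurements [14], and generalized eigenvalues that approximate the extremes of a function [15].

## III. Problem Formulation

A star marks a noise-free quantity, and $|\cdot|$ is the Euclidean norm.

### A. Sonar Measurement Model

The pose is $T=(R,t)$ with $R=[r_1\ r_2\ r_3]\in\mathrm{SO}(3)$. A landmark $p$ has sonar coordinates
$$x=R^\top(p-t)=d^*(\cos\phi\cos\theta^*,\ \cos\phi\sin\theta^*,\ \sin\phi)^\top .$$
The field of view $\mathcal F$ is given by $d_0\le d^*\le d_1$, $|\theta^*|\le\beta$ and $|\phi|\le\alpha$, where $0<d_0<d_1$ and $0<\alpha,\beta<\pi/2$. Write $a^*=\tan\theta^*$ and $y^*=(d^*,a^*)$. As in [1], the sonar measures
$$y=(d,a)=y^*+\epsilon,\qquad \epsilon\sim\mathcal N\big(0,\operatorname{diag}(\sigma_d^2,\sigma_\theta^2)\big).$$
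The two variances are known and may be zero.

The points that share a value of $y^*$ form an *elevation arc*. This arc lies in the *meridian plane* $\Pi_T(y^*)$, which contains the vertical axis $t+\mathbb Rr_3$.

### B. Inexact Map

The map supplies $q=p+\eta$ in place of $p$. An estimator sees the matched pairs $(q_i,y_i)$, $i=1,\dots,n$. Fix $0\le\tau_0\le\tau_1$ and put
$$\kappa=\tau_1^2-\tau_0^2 .$$

**Definition 1 (Model).** A *model* consists of a pose and a joint law of $(p,\eta)$ such that $x\in\mathcal F$, $\mathbb E|\eta|^4<\infty$, and
$$\mathbb E[\eta\mid p]=0,\qquad \tau_0^2\le\mathbb E[|\eta|^2\mid p]\le\tau_1^2. \tag{1}$$
The triples $(p_i,\eta_i,\epsilon_i)$ are i.i.d., and $\epsilon$ is independent of $(p,\eta)$.

A model is *Gaussian* if each point has its own hidden covariance $\Sigma$, jointly distributed with $p$, such that $\tau_0^2\le\operatorname{tr}\Sigma\le\tau_1^2$ and $\eta\sim\mathcal N(0,\Sigma)$ given $(p,\Sigma)$. Two models are *equivalent* if they give $(q,y)$ the same law.

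**Definition 2 (Mean surface).** Let $\bar p=\mathbb E[p\mid y^*]$ and $\bar x=R^\top(\bar p-t)$. We call $\bar x$ the *mean surface* and
$$H=\operatorname{ess\,sup}\bar x_3-\operatorname{ess\,inf}\bar x_3$$
its *relief*. A model is *nondegenerate* if $y^*$ has a density and no nonzero polynomial $x_2\ell_1(x)-x_1\ell_2(x)$, with $\ell_1,\ell_2$ affine, vanishes at $\bar x$ almost surely.

When each elevation arc meets the scene only once, the mean surface is the scene itself. The polynomial condition says that it does not lie on a quadric containing the vertical axis. In particular it is not planar, so $H>0$.

Map errors bias BESTAnP even in the simplest case. Its first step regresses $d^2-|q|^2$ on $(-2q,1)$. Let $\eta\sim\mathcal N(0,\rho^2I)$ be independent of $p$, and place the origin at $t$. Then $\operatorname{Cov}(q,d^2-|q|^2)=-2\rho^2\mathbb Ep$, so the translation estimate converges to $\rho^2(\operatorname{Cov}p+\rho^2I)^{-1}\mathbb Ep\ne0$. For nondegenerate scenes, Section V removes this bias. We first identify a bias that cannot be removed.

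## IV. Lower Bounds

The azimuth constraint is linear in $p$, so it survives averaging: $\bar p\in\Pi_T(y^*)$. The distance constraint does not survive, because
$$d^{*2}-|\bar p-t|^2=\operatorname{tr}\operatorname{Cov}(p\mid y^*).$$
The right-hand side is the spread of the landmarks along their arc, and this spread can be confused with map error. We show that the confusion can be exact.

### A. Exact Ambiguity with Gaussian Errors

The main tool expresses a Gaussian centred inside a circle as a mixture of Gaussians centred on a short arc of that circle.

**Lemma 1.** *Consider a circle in $\mathbb R^3$ with centre $o$ and radius $d$, and a point $x\ne o$ of the disc it bounds. Put $\varrho=d^2-|x-o|^2$. Let $0<\gamma\le1$ satisfy $\varepsilon:=3\varrho/(d\gamma)^2<1$. There are a random point $p$ on the circle and a random matrix $V\succeq0$ with the following properties.*

1. *The angle between $p-o$ and $x-o$ is at most $\gamma$. Also, $\mathbb Ep=x$ and $\mathbb E|p-x|^2=\varrho$.*
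2. *We have $V=\int_0^\zeta\nu_u\nu_u^\top du$ with $\zeta=\operatorname{tr}V\le\varrho/(1-\varepsilon)$. Each $\nu_u$ is a unit vector in the plane of the circle, within angle $\gamma$ of the line perpendicular to $x-o$.*
3. *For every fixed matrix $\Sigma_0$ with $\Sigma_0\succeq V$ almost surely,*
$$\mathcal N(x,\Sigma_0)=\mathbb E\big[\mathcal N(p,\Sigma_0-V)\big]. \tag{2}$$

Appendix A gives the proof. Changing the heave slides each elevation arc within its meridian plane. A point that lies slightly inside all the shifted circles can be moved onto any one of them by (2), and the data do not reveal which was used.

**Theorem 1.** *Let $K$ be a compact subset of the interior of $\mathcal F$ on which $|x_3|\le h$, where $h>0$. There are $C,\kappa_0>0$, depending only on $K$, $h$ and $\mathcal F$, such that the following holds for $0<\kappa\le\kappa_0$. Put*
$$s_0=(1-C\kappa^{1/3})\frac{\kappa}{4h}>0 .$$
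*For every pose $(R,t)$ and every random point $x_0\in K$, there are equivalent Gaussian models $\mathcal M_s$, $|s|\le s_0$, with poses $(R,t+sr_3)$. In each of them, the landmark can be coupled with $x_0$ so that*
$$\mathbb E[p\mid x_0]=t+Rx_0,\qquad \mathbb E|p-t-Rx_0|^2\le\kappa .$$
*Consequently, for every $n$ and every estimator $\hat t$,*
$$\max_{s=\pm s_0}\mathbb P_{\mathcal M_s}\big(|\hat t-(t+sr_3)|\ge s_0\big)\ge\tfrac12. \tag{3}$$

Appendix B gives the proof. The bound applies even to estimators that know the rotation, the horizontal position, and the aperture.

Approximate covariance information does not remove the ambiguity. If $\kappa\le\tau_1^2/3$, the models can be chosen so that every $\Sigma$ lies within operator-norm distance $\kappa$ of the known matrix $\tau_1^2I/3$.

### B. What the Data Identify Locally

Theorem 1 perturbs the scene slightly. If the competing errors need not be Gaussian, we can keep the given model fixed and describe all nearby poses that explain its data.

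Call a model *thick* if there is $c_0>0$ such that:

- given $y^*$, the elevation has a density that is supported on an interval $J(y^*)$ of length at least $c_0$ and is at least $c_0$ on that interval;
- given $p$, the error has a density that is at least $c_0$ on the ball $|\eta|\le c_0$;
- $\tau_0^2+c_0\le\mathbb E[|\eta|^2\mid p]\le\tau_1^2-c_0$.

For another pose $T'$, define the azimuth residual of the mean surface by
$$\Delta(T')^2=\mathbb E\big[\operatorname{dist}(\bar p,\Pi_{T'}(y^*))^2\big].$$

**Theorem 2.** *Let $\mathcal M$ be a thick model with pose $T$, and let $P$ be its law of $(q,y)$. There are $C>0$ and a neighbourhood of $T$ such that every $T'$ in that neighbourhood is the pose of a model whose data law $P'$ satisfies*
$$\chi^2(P'\|P)\le C\,\Delta(T')^2. \tag{4}$$
*Such a $T'$ is the pose of a model equivalent to $\mathcal M$ if and only if $\Delta(T')=0$.*

Appendix C gives the proof. A change of heave preserves every meridian plane, so *no thick model identifies the heave*. Roll and pitch also suffer when the mean surface is horizontal.

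**Corollary 1.** *Let $\mathcal M$ have $x$ uniform on $\mathcal F$ and $\eta\sim\mathcal N(0,\rho^2I)$ independent of $p$, where $\tau_0^2<3\rho^2<\tau_1^2$. Then the heave is not identified. Moreover, there are $c>0$ and models $\mathcal M_n$ such that, for all large $n$, every estimator has*
$$|\hat r_3-r_3|\ge cn^{-1/4}$$
*with probability at least $3/8$ under $\mathcal M$ or under $\mathcal M_n$.*

This is also proved in Appendix C. With an exact map, BESTAnP is $\sqrt n$-consistent in all six degrees on the same scene.

## V. A Reversed Bi-Step Estimator

We use functions of the sonar measurement as instruments. Fix a degree $D$, and let $w(y)$ be the vector of monomials in $(d,a)$ of degree at most $D$. For a polynomial $f$, define
$$f^\sharp=\exp\big(-\tfrac12\sigma_d^2\partial_d^2-\tfrac12\sigma_\theta^2\partial_a^2\big)f .$$
The series is finite. Gaussian smoothing inverts this operator on polynomials, so $\mathbb E[f^\sharp(y)\mid p,\eta]=f(y^*)$. For a polynomial $\psi$ of degree at most two, the central limit theorem gives
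$$\frac1n\sum_{i=1}^nf^\sharp(y_i)\psi(q_i)=\mathbb E[f(y^*)\psi(q)]+O_p(n^{-1/2}). \tag{5}$$
A hat on a moment matrix means that its entries are estimated by (5).

### A. Five Degrees from the Azimuths

Identify a pair of affine functions $\ell_j(q)=u_j^\top q+c_j$, $j=1,2$, with a vector $\ell\in\mathbb R^8$. Define the matrix $G$ by
$$G\ell=\mathbb E\big[w(y^*)\,(a^*\ell_1(q)-\ell_2(q))\big].$$
By (1), the true pair $\ell_j^*(q)=r_j^\top(q-t)$ satisfies $G\ell^*=0$.

Let $\hat\ell$ be an eigenvector of $\hat G^\top\hat G$ for its smallest eigenvalue. Scale it so that $|\hat u_1|=1$ and $\sum_i\hat\ell_1(q_i)>0$. Let $\hat R=[\hat r_1\ \hat r_2\ \hat r_3]$ be the projection of $[\hat u_1\ \ \hat u_2\ \ \hat u_1\times\hat u_2]$ onto $\mathrm{SO}(3)$, and set
$$\hat o=-\hat c_1\hat r_1-\hat c_2\hat r_2 .$$
This estimates the point $o=t-sr_3$ of the vertical axis, where $s=r_3^\top t$ is the heave.

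### B. The Heave from the Distances

With $w=w(y^*)$, define
$$M=\mathbb E[ww^\top],\qquad B=\mathbb E[ww^\top r_3^\top q],\qquad A=\mathbb E\big[ww^\top(|q-o|^2-d^{*2})\big].$$
Since $|q-t|^2=|q-o|^2-2s\,r_3^\top q+s^2$, condition (1) gives
$$N:=A-2sB+s^2M=\mathbb E[ww^\top|\eta|^2],\qquad \tau_0^2M\preceq N\preceq\tau_1^2M. \tag{6}$$
Let $\lambda_+$ and $\lambda_-$ be the largest and smallest generalized eigenvalues of $(B,M)$, and put $H_D=\lambda_+-\lambda_-$. The corresponding eigenvectors define weights that favour the highest and lowest parts of the mean surface.

Form $\hat M,\hat B,\hat A$ using $\hat r_3$ and $\hat o$. Let $(\hat\lambda_\pm,\hat v_\pm)$ be the extreme generalized eigenpairs of $(\hat B,\hat M)$, normalized by $\hat v_\pm^\top\hat M\hat v_\pm=1$. Our estimate is
$$\hat s=\frac{\hat v_+^\top\hat A\hat v_+-\hat v_-^\top\hat A\hat v_-}{2(\hat\lambda_+-\hat\lambda_-)},\qquad \hat t=\hat o+\hat s\hat r_3. \tag{7}$$

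**Algorithm 1 (Reversed bi-step estimator).**

*Input:* the pairs $(q_i,y_i)$, the variances $\sigma_d^2,\sigma_\theta^2$, and a degree $D$.

1. Accumulate the averages (5).
2. Compute $\hat\ell$, $\hat R$ and $\hat o$ as in Section V-A.
3. Compute $\hat t$ from (7).

*Output:* $(\hat R,\hat t)$, or an arbitrary pose if a step is undefined.

For fixed $D$, the algorithm takes $O(n)$ time.

**Theorem 3.** *For every nondegenerate model, $H_D$ increases to $H$ as $D\to\infty$. There is $D_0$, depending on the model, such that for each fixed $D\ge D_0$,*
$$\hat R-R=O_p(n^{-1/2}),\qquad r_j^\top(\hat t-t)=O_p(n^{-1/2})\quad(j=1,2),$$
$$|\hat t-t|\le\frac{\kappa}{2H_D}+O_p(n^{-1/2}).$$

Appendix D gives the proof. The algorithm never uses $\tau_0$ or $\tau_1$, so the bound holds for the shortest interval containing the true mean squares. In particular, all six degrees are $\sqrt n$-consistent when $\mathbb E[|\eta|^2\mid p]$ is constant, whatever its value and whatever the shapes of the error distributions.

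### C. Sharpness

**Corollary 2.** *Fix $0<H<2d_1\sin\alpha$. There are $C,\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$, two equivalent nondegenerate Gaussian models of relief $H$ have heaves differing by $(1-C\kappa^{1/3})\kappa/H$. Hence every estimator, for every $n$, has translation error at least*
$$(1-C\kappa^{1/3})\frac{\kappa}{2H}$$
*with probability at least $1/2$ in one of these models.*

Appendix B gives the proof. Together with Theorem 3, this shows that the worst-case error floor over nondegenerate models of relief $H$ is $(1+o(1))\kappa/(2H)$ as $\kappa\to0$. The constant is the same for Gaussian errors and for general unbiased errors.

For example, if $H=0.5$ m and the root-mean-square map errors are known only to be below $10$ cm, the leading term is $1$ cm. The distance noise measured in [1] is $3.4$ mm per point.

The exponent in Corollary 1 is also sharp.

**Proposition 1.** *In the setting of Corollary 1, fix a sufficiently large $D$. Let $(\hat R,\hat t)$ minimize $|\hat G\ell|$ over the pairs $\ell$ that come from poses. Then $\hat r_3-r_3=O_p(n^{-1/4})$, both under $\mathcal M$ and along the models $\mathcal M_n$.*

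Appendix E gives the proof.

## VI. Conclusion and Future Work

For nondegenerate scenes, the consistency of BESTAnP extends to unbiased maps in five degrees of freedom, provided that its two steps are reversed. The sixth degree has a worst-case floor with leading term $\kappa/(2H)$, even when every map error is Gaussian. More correspondences do not lower this floor. More vertical relief, or better knowledge of the mean-square map errors, does.

These bounds concern estimators that receive the map as a list of points. They do not apply to a method that knows the exact error law or reuses the raw measurements behind the map. Our results are theoretical, and the finite-sample behaviour of Algorithm 1, including the choice of $D$, remains to be tested. Errors shared between map points, such as those caused by an inaccurate earlier pose, are another open case.

## Appendix A: Proof of Lemma 1

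If $\varrho=0$, take $p=x$ and $V=0$. Otherwise, use coordinates $\xi=(\xi_1,\xi_2)$ in the plane of the circle, with origin $o$ and $x=(|x|,0)$. Put
$$b=d\cos\gamma,\qquad \varsigma=d-b,\qquad S=\{\xi:\xi_1>b,\ |\xi|<d\}.$$
Since $\varsigma\ge d\gamma^2/3$ and $d-|x|\le\varrho/d$, we have $|x|-b\ge(1-\varepsilon)\varsigma>0$. Thus $x\in S$.

On $S$, define
$$f(\xi)=\frac{d^2-|\xi|^2}{\xi_1-b}>0 .$$
Its gradient is a negative multiple of $(2\xi_1+f,\,2\xi_2)$. This vector is within angle $\gamma$ of the first axis, because $|\xi_2|\le\xi_1\tan\gamma$ on $S$. Normalize it and turn it through a right angle to obtain a smooth unit field $\nu$ with $\nu^\top\nabla f=0$. Differentiating $(\xi_1-b)f=d^2-|\xi|^2$ twice at $\xi$, in the fixed direction $\nu(\xi)$, gives
$$\nu^\top(\nabla^2f)\nu=-\frac{2}{\xi_1-b}.$$

Let $W$ be a scalar Brownian motion. Solve $dX_u=\nu(X_u)\,dW_u$ with $X_0=x$, up to the exit time $\zeta$ from $S$. By Itô's formula,
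$$df(X_u)=-\frac{du}{X_{u,1}-b}\le-\frac{du}{\varsigma}.$$
Since $f>0$ on $S$, this gives the deterministic bound
$$\zeta\le\varsigma f(x)\le\frac{\varrho}{1-\varepsilon}.$$

The bounded martingale $X_u$ converges to a point $p\in\partial S$ as $u\uparrow\zeta$. From $f(X_u)\le f(x)$, we obtain $d^2-|p|^2\le f(x)(p_1-b)$. So if $p$ lies on the chord $\xi_1=b$, it also lies on the circle. In every case, $p$ is on the arc bounding $S$. Optional stopping gives $\mathbb Ep=x$, and hence $\mathbb E|p-x|^2=d^2-|x|^2=\varrho$. This proves claim 1.

Put $V_u=\int_0^u\nu(X_{u'})\nu(X_{u'})^\top du'$ and $V=V_\zeta$. Claim 2 follows from the bounds on $\zeta$ and on the direction of $\nu$.

Finally, regard $X_u$ and $V_u$ as objects in $\mathbb R^3$. For $\omega\in\mathbb R^3$, Itô's formula shows that $\exp(\mathrm i\omega^\top X_u+\frac12\omega^\top V_u\omega)$ is a local martingale. It is bounded because $\zeta$ is bounded. Therefore
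$$e^{\mathrm i\omega^\top x-\omega^\top\Sigma_0\omega/2}=\mathbb E\,e^{\mathrm i\omega^\top p-\omega^\top(\Sigma_0-V)\omega/2}.$$
These are the characteristic functions of the two sides of (2). ∎

## Appendix B: Proofs of Theorem 1 and Corollary 2

Take $R=I$ and $t=0$, so that $r_3=e_3$. Put $\gamma=\kappa^{1/3}$ and $\kappa'=(1-C\gamma)\kappa$, where $C$ is chosen below. Then $s_0=\kappa'/(4h)$. Throughout, $\kappa_0$ is sufficiently small.

*The common data law.* Given $x_0$, define
$$d^{*2}=|x_0|^2+\kappa'/2+s_0^2,\qquad a^*=x_{0,2}/x_{0,1}.$$
Let $n_0=x_0/|x_0|$, and let $\nu_0$ be a unit vector perpendicular to $n_0$ in the meridian plane of $x_0$. Set
$$\Sigma_0=\frac{\kappa}{1+2\gamma}\big(\nu_0\nu_0^\top+2\gamma\,n_0n_0^\top\big)+\frac{\tau_0^2}{3}I .$$
Its trace is $\tau_1^2$. We will realize the law in which $q\sim\mathcal N(x_0,\Sigma_0)$ and $y^*=(d^*,a^*)$ given $x_0$. This law does not involve $s$.

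*The model with heave $s$.* For $|s|\le s_0$,
$$\varrho_s:=d^{*2}-|x_0-se_3|^2=\kappa'/2+2sx_{0,3}+s_0^2-s^2\in[0,\ \kappa'+s_0^2].$$
Conditionally on $x_0$, apply Lemma 1 to the circle of radius $d^*$ about $se_3$ in the meridian plane of $x_0$. Here $\varepsilon=O(\kappa/\gamma^2)=O(\gamma)$. Thus
$$\varrho_s\le(1+C_1\gamma)\kappa',\qquad \zeta\le(1+C_1\gamma)\kappa',$$
where $C_1$ does not depend on $C$. Choose $C=C_1+4$. Then $\varrho_s\le\kappa$ and $(1+2\gamma)^2\zeta\le\kappa$.

The directions of $x_0-se_3$ and $x_0$ differ by $O(\kappa)$, which is at most $\gamma$. Each $\nu_u$ is therefore within angle $2\gamma$ of the line spanned by $\nu_0$. For any vector $\xi$, the Cauchy–Schwarz inequality gives
$$(\nu_u^\top\xi)^2\le\big(|\nu_0^\top\xi|+2\gamma|n_0^\top\xi|\big)^2\le(1+2\gamma)\big((\nu_0^\top\xi)^2+2\gamma(n_0^\top\xi)^2\big).$$
Integrating over $u\le\zeta$ shows that $V\preceq\Sigma_0$.

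Let $\Sigma=\Sigma_0-V$, and draw $q\sim\mathcal N(p,\Sigma)$. We have $\operatorname{tr}\Sigma=\tau_1^2-\zeta\in[\tau_0^2,\tau_1^2]$. Seen from $se_3$, the landmark $p$ has distance $d^*=|x_0|+O(\kappa)$, the same azimuth as $x_0$, and an elevation within $2\gamma$ of that of $x_0$. It lies in the field of view because $K$ is a compact subset of the interior of $\mathcal F$.

This defines a Gaussian model $\mathcal M_s$, and (2) shows that it has the common data law. The coupling statements follow from claim 1 of Lemma 1. The open balls of radius $s_0$ about $\pm s_0e_3$ are disjoint, which proves (3).

If $\kappa\le\tau_1^2/3$, we may instead take $\Sigma_0=\tau_1^2I/3$, since $V\preceq\kappa I$. This proves the remark after Theorem 1. ∎

*Proof of Corollary 2.* Choose $d_0<d'<d''<d_1$ with $d'\sin\alpha>H/2$. Let the distance and azimuth of $x_0$ be uniform on $[d',d'']\times[-\beta/2,\beta/2]$. Give $x_0$ the heights $-H/2$, $0$ and $H/2$ on the three thirds of the distance interval. Apply Theorem 1 with $h=H/2$.

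In the construction above, $y^*$ has a density and determines $x_0$. The mean surface of $\mathcal M_s$ is therefore $x_0-se_3$, which has relief $H$. It fills open pieces of three parallel planes, and a polynomial of degree at most two that vanishes on these is zero. Hence $\mathcal M_{\pm s_0}$ are nondegenerate. Their heaves differ by $2s_0=(1-C\kappa^{1/3})\kappa/H$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

Let $\delta=\|R'-R\|+|t'-t|$ be small. We keep the law of $y^*$ fixed and work conditionally on it. All constants are uniform in $y^*$.

Write $J=[\phi_0,\phi_1]$, and let $\mu$ be the elevation density. Let $c(\phi)$ and $c'(\phi)$ be the world points with measurement $y^*$ and elevation $\phi$ under $T$ and $T'$, respectively. Then $|c'-c|=O(\delta)$. A dot denotes differentiation in $\phi$. Let $j(\phi,q)$ be the joint density of the elevation and the map point under $\mathcal M$.

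*Two auxiliary functions.* Decompose
$$\int_J\mu\,(c'-c)\,d\phi=m_\parallel+m_\perp$$
into components parallel and perpendicular to $\Pi_{T'}(y^*)$. Both are $O(\delta)$. Since $\int\mu c'$ lies in that plane and $\int\mu c=\bar p$,
$$|m_\perp|=\operatorname{dist}(\bar p,\Pi_{T'}(y^*)).$$

Put $\omega(\phi)=(\phi-\phi_0)(\phi_1-\phi)$ and $\Gamma=\int_J\omega\,\dot c'\dot c'^\top d\phi$. The tangent $\dot c'$ has length $d^*\ge d_0$ and turns through an angle of at least $c_0$. Thus $\Gamma$ has a uniformly bounded inverse on the vectors parallel to $\Pi_{T'}(y^*)$. Define a scalar function $u$ and a vector function $v$ by
$$u=\omega\,\dot c'^\top\Gamma^{-1}m_\parallel,\qquad v(\phi)=\int_{\phi_0}^{\phi}\big[\mu\,(c'-c-m_\perp)-u\,\dot c'\big].$$
Since $\int_Ju\,\dot c'=m_\parallel$, both functions vanish at both ends of $J$. The functions $u,\dot u,v$ are $O(\delta)$. Also $\dot v=O(\delta\mu)$, because $\mu\ge c_0$.

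*The new density.* Let $k$ be a smooth, even probability density supported in the ball of radius $c_0/2$. Set
$$\Psi(\phi,q)=u\,k(q-c')-v^\top\nabla k(q-c'),$$
$$j'=j+\partial_\phi\Psi-\mu\,m_\perp^\top\nabla k(q-c').$$
For small $\delta$, the added terms are supported where $|q-c|\le c_0$, and there $j\ge c_0\mu\ge c_0^2$. Consequently,
$$|j'-j|\le C\delta\,j. \tag{8}$$
The added terms have total integral zero, so $j'$ is a probability density. Use it to draw $(\phi,q)$, and take $c'(\phi)$ as the landmark. This landmark lies in the field of view of $T'$ and has measurement $y^*$.

*The new errors satisfy (1).* Integration by parts gives $\int\Psi\,dq=u$ and $\int(q-c')\Psi\,dq=v$. Differentiating the second identity yields
$$\int(q-c')\,\partial_\phi\Psi\,dq=\dot v+u\,\dot c'=\mu\,(c'-c-m_\perp).$$
It follows that
$$\int(q-c')j'\,dq=\mu(c-c')+\mu(c'-c-m_\perp)+\mu m_\perp=0 .$$
So the new errors are unbiased. By (8), their fourth moment is finite and their conditional mean squares differ from the old ones by $O(\delta)$. These mean squares remain in $[\tau_0^2,\tau_1^2]$ for small $\delta$.

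*The data laws are close.* The term $\partial_\phi\Psi$ integrates to zero over $J$. The other added term is at most $C|m_\perp|\,j$ in absolute value. The ratio of the two conditional densities of $q$ is therefore $1+O(|m_\perp|)$. Averaging over $y^*$ bounds the $\chi^2$-divergence between the laws of $(q,y^*)$ by $C\Delta(T')^2$. Adding sonar noise cannot increase this divergence, which proves (4).

If $\Delta(T')=0$, then (4) gives equivalence. Conversely, equivalent models have the same law of $(q,y^*)$, because the characteristic function of $\epsilon$ has no zeros. They then share $\mathbb E[q\mid y^*]=\bar p$, which must lie in $\Pi_{T'}(y^*)$. ∎

*Proof of Corollary 1.* Given $y^*$, the elevation density is proportional to $\cos\phi$ on $[-\alpha,\alpha]$. The model is thus thick, so its heave is not identified. By symmetry, $\bar x_3=0$.

Obtain $T'$ by rotating the sonar through an angle $\delta$ about a horizontal axis through $t$, with unit direction $e$. In the original sonar coordinates, the unit normal $m$ of a meridian plane becomes $m+\delta\,e\times m+O(\delta^2)$. Both $m$ and the vertical vector $e\times m$ are orthogonal to $\bar x$. Hence $\Delta(T')=O(\delta^2)$.

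Take $\delta=c_1n^{-1/4}$, and let $\mathcal M_n$ be the model from Theorem 2. For small $c_1$,
$$\chi^2(P'^{\otimes n}\|P^{\otimes n})\le(1+C\delta^4)^n-1\le\tfrac14. \tag{9}$$
The total variation distance is then at most $1/4$. The two vertical directions are $2\sin(\delta/2)$ apart. Under one of the two models, any estimator therefore errs by at least $\sin(\delta/2)$ with probability at least $3/8$. ∎

## Appendix D: Proof of Theorem 3

*The kernel of $G$.* By (1), we may replace $q$ by $\bar p$ in the definition of $G$. The kernels form a decreasing sequence of subspaces of $\mathbb R^8$ as $D$ grows, so they stabilize. The law of $y^*$ has compact support, so polynomials are dense in its $L^2$ space. The limiting kernel thus consists of the pairs with $a^*\ell_1(\bar p)=\ell_2(\bar p)$ almost surely.

We have $a^*=\bar x_2/\bar x_1$ and $\bar x_1>0$. Writing $\ell_1,\ell_2$ in sonar coordinates, the condition becomes
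$$\bar x_2\ell_1(\bar x)-\bar x_1\ell_2(\bar x)=0\quad\text{almost surely}. \tag{10}$$
In a nondegenerate model, this forces $x_2\ell_1=x_1\ell_2$ as polynomials. Hence $(\ell_1,\ell_2)$ is a multiple of $(x_1,x_2)$, and $\ker G=\mathbb R\ell^*$ for all large $D$.

*The first step.* By (5), $\hat G^\top\hat G=G^\top G+O_p(n^{-1/2})$. Zero is a simple eigenvalue of $G^\top G$, so the corresponding eigenvector is estimated at the same rate, up to sign. The sign rule is correct with probability tending to one, because $\mathbb E\ell_1^*(q)=\mathbb Ex_1>0$. Normalization and projection onto $\mathrm{SO}(3)$ are smooth near the true values. Therefore $\hat R-R$ and $\hat o-o$ are $O_p(n^{-1/2})$.

*The relief.* Since $y^*$ has a density, $M\succ0$. The eigenvalues $\lambda_\pm$ are the maximum and minimum of
$$s+\frac{\mathbb E[f(y^*)^2\bar x_3]}{\mathbb E[f(y^*)^2]}$$
over nonzero polynomials $f$ of degree at most $D$. Polynomials are dense in $L^2$ and $\bar x_3$ is bounded. So these extremes converge monotonically to $s+\operatorname{ess\,sup}\bar x_3$ and $s+\operatorname{ess\,inf}\bar x_3$. Thus $H_D\uparrow H>0$. Choose $D_0$ so that $H_D>0$ and $\ker G=\mathbb R\ell^*$ for all $D\ge D_0$.

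*The second step.* The entries of $\hat M,\hat B,\hat A$ are polynomials in $\hat r_3$, $\hat o$ and the averages (5). Each matrix is therefore within $O_p(n^{-1/2})$ of its population value. Since $M\succ0$, we have $\hat v_\pm=O_p(1)$ and $\hat\lambda_\pm=\lambda_\pm+O_p(n^{-1/2})$.

Put $\hat N=\hat A-2s\hat B+s^2\hat M=N+O_p(n^{-1/2})$. Substitution in (7) gives the exact identity
$$\hat s-s=\frac{\hat v_+^\top\hat N\hat v_+-\hat v_-^\top\hat N\hat v_-}{2(\hat\lambda_+-\hat\lambda_-)}.$$
We have $\hat v_\pm^\top M\hat v_\pm=1+O_p(n^{-1/2})$. By (6), each quadratic form in the numerator is then within $O_p(n^{-1/2})$ of $[\tau_0^2,\tau_1^2]$. Consequently,
$$|\hat s-s|\le\frac{\kappa}{2H_D}+O_p(n^{-1/2}).$$
In particular $\hat s=O_p(1)$, and
$$\hat t-t=(\hat s-s)r_3+(\hat o-o)+\hat s(\hat r_3-r_3)=(\hat s-s)r_3+O_p(n^{-1/2}).$$
This proves both statements about the translation. ∎

## Appendix E: Proof of Proposition 1

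Under $\mathcal M$, the mean surface fills an open piece of the plane $x_3=0$. The derivation of (10) did not use nondegeneracy. For large $D$, it shows that $\ker G$ is spanned, in sonar coordinates, by the pairs $(x_1,x_2)$, $(x_3,0)$ and $(0,x_3)$.

Let $\hat\ell$ be the pair given by the minimizing pose. Since $|\hat G\hat\ell|\le|\hat G\ell^*|=O_p(n^{-1/2})$,
$$|G\hat\ell|=O_p(n^{-1/2})(1+|\hat\ell|).$$
Elements of $\ker G$ have no constant terms in sonar coordinates, and the linear part of $\hat\ell$ is bounded. Hence $|\hat\ell|\le C(1+|G\hat\ell|)$. It follows that $|\hat\ell|=O_p(1)$ and that $\hat\ell$ is within $O_p(n^{-1/2})$ of $\ker G$.

The upper-left $2\times2$ block $U$ of $\hat R^\top R$ therefore equals $bI+O_p(n^{-1/2})$ for some random scalar $b$. Such a block of a rotation matrix has operator norm one, and its determinant equals the $(3,3)$ entry $\hat r_3^\top r_3$. Thus $b^2=1+O_p(n^{-1/2})$, and
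$$|\hat r_3-r_3|^2=2-2\det U=O_p(n^{-1/2}).$$

Finally, (9) and the Cauchy–Schwarz inequality give $P'^{\otimes n}(E)\le\big(\tfrac54P^{\otimes n}(E)\big)^{1/2}$ for every event $E$. The vertical directions of $\mathcal M$ and $\mathcal M_n$ differ by $O(n^{-1/4})$, so the same rate holds along $\mathcal M_n$. ∎
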